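# Barlow-Twins without Eigenvalue Interlacing: A Short Proof of Spectral Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Li and Schuurmans showed that the whitened Barlow-Twins objective is minimized by the top eigenspace of the pointwise mutual information operator, for every off-diagonal weight $\lambda\ge 0$. Their proof quotes the Poincaré separation theorem and its equality case, builds a candidate against each competitor, and compares the two separately for $\lambda\le 1$ and $\lambda>1$. In this paper, we prove the full theorem with one chain of elementary inequalities, valid for all $\lambda$. We bound the loss by a quantity that ignores the choice of basis, and evaluate that quantity in a convenient basis. The eigenvalues of the cross-correlation matrix never enter. The same chain gives the optimal value, all the minimizers, and an error bound for approximate minimizers.

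## 1 Introduction

Many self-supervised learning (SSL) objectives recover the leading eigenfunctions of an operator defined by pairs of views (HaoChen et al., 2021; Johnson et al., 2023). For Barlow-Twins (Zbontar et al., 2021), Balestriero and LeCun (2022) and Chapman et al. (2024) study the relation to canonical correlation analysis, and Zhai et al. (2024) analyze a regularized version. Luthra et al. (2026) identify the optimal subspace for a whitened objective that is linear in the cross-correlation.

The closest work is Dai et al. (2026), who organize SSL around the pointwise mutual information (PMI) operator. The one result they state as a theorem, in their Appendix A.1, concerns the weighted Barlow-Twins loss under whitening. It says that the minimum is attained in the top-$d$ eigenspace, and only there if there is an eigengap. We know of no other proof of this statement. The loss depends on the basis of the representation as well as on its span, which raises two questions:

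- *Can a single lower bound handle every subspace, basis, and weight?*
- *Can this bound be proved without eigenvalue comparison theorems?*

**Contribution.** We answer both questions affirmatively.

- We give a short proof of the theorem at full strength. Section 3 explains the idea. Appendix A.1 contains the statement and the complete proof, and can be read on its own.
- We read off all the minimizers and a stability bound from the same inequalities in Appendix A.2.
- We compare the two proofs in Section 4, and credit the classical ingredients in Section 5.

We begin in Section 2 with a brief derivation of the sufficiency principle of Dai et al. (2026), which explains why the top eigenspace is the desired target.

## 2 Sufficiency of the PMI Eigenspace

Let $(x,x')$ have a symmetric joint distribution with marginal $\mathbb P(x)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of the real space $L_2(\mathbb P(x))$. The PMI operator is

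$$
(Tf)(x)=\mathbb E[f(x')\mid x],\qquad\text{so that}\qquad \langle f,Tg\rangle=\mathbb E[f(x)g(x')].
$$

When densities exist, its kernel is $\frac{\mathbb P(x,x')}{\mathbb P(x)\mathbb P(x')}$.

In this section only, suppose that $x,x'$ are i.i.d. given a latent variable $z$, and that the label $y$ is independent of $x$ given $z$. Then

$$
\langle f,Tf\rangle=\mathbb E\big[\,\mathbb E[f(x)\mid z]^2\,\big],
$$

so $Tf=0$ implies $\mathbb E[f(x)\mid z]=0$. For such $f$ and any square-integrable $h(y)$, the regressor $m(x)=\mathbb E[h(y)\mid x]$ satisfies

$$
\langle f,m\rangle=\mathbb E\big[\,\mathbb E[f(x)\mid z]\;\mathbb E[h(y)\mid z]\,\big]=0 .
$$

Hence $m\perp\ker T$. For compact $T$, this places $m$ in the closed span of the eigenfunctions with nonzero eigenvalues. In particular, suppose the PMI kernel equals $\varphi(x)^\top\varphi(x')$ for finitely many square-integrable features. Every function orthogonal to these features lies in $\ker T$, and so $m=w^\top\varphi$ for some vector $w$.

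## 3 Barlow-Twins as Spectral Representation Learning

A representation $\xi=(\xi_1,\dots,\xi_d)$ is *whitened* if $\mathbb E[\xi(x)\xi(x)^\top]=I$, i.e., if it is an orthonormal basis of its span $S$. Its weighted Barlow-Twins loss is

$$
L_\lambda(\xi)=\sum_{i=1}^d(1-C_{ii})^2+\lambda\sum_{i\ne j}C_{ij}^2,\qquad C=\mathbb E[\xi(x)\xi(x')^\top].
$$

Assume $T$ is compact, with top eigenvalues $\gamma_1\ge\dots\ge\gamma_{d+1}$. The proof rests on two observations.

- **The loss has a basis-free lower bound.** With $t=\min(\lambda,1)$, the Cauchy–Schwarz inequality gives
$$
L_\lambda(\xi)\ \ge\ t\,\|I-C\|_F^2+\frac{1-t}{d}\big(\operatorname{tr}(I-C)\big)^2 .
$$
The right side depends only on $S$, so we may compute it in any orthonormal basis of $S$.

- **One basis makes the comparison immediate.** Choose the $k$-th basis vector orthogonal to the first $k-1$ eigenfunctions of $T$. In this basis, the $k$-th diagonal entry of $I-C$ is at least $1-\gamma_k\ge0$, and the off-diagonal entries can be dropped.

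Together they give

$$
L_\lambda(\xi)\ \ge\ t\sum_{k=1}^d(1-\gamma_k)^2+\frac{1-t}{d}\Big(\sum_{k=1}^d(1-\gamma_k)\Big)^2 .
$$

As shown in Appendix A.1, equality is attained, and it forces the chosen basis vectors to be top eigenfunctions.

**Remark (Assumptions):** Dai et al. (2026) also assume $\gamma_d\ge0$, which the proof does not need. The proof applies unchanged to centered representations, after restricting $T$ to the invariant subspace of mean-zero functions.

## 4 Discussion

Table 1 compares the two proofs. Both start from the spectral theorem for $T$ and the bound $\gamma_1\le1$.

*Table 1: Steps of the two proofs.*

| Step | Dai et al. (2026) | This paper |
|---|---|---|
| Comparison with the spectrum of $T$ | Poincaré separation, quoted | $d-1$ linear conditions in dimension $d$ |
| Treatment of a competitor | Diagonalize it and transfer its rotation to the top eigenspace | Bound its loss by an explicit number |
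| Range of $\lambda$ | Two comparisons | One chain |
| Uniqueness | Equality case of Poincaré separation, then strictness in each range | Equality in the last step of the chain |
| Optimal basis for $\lambda<1$ | Schur–Horn theorem, quoted | A traceless quadratic form has a zero |

Two steps are borrowed from Dai et al. (2026): writing the loss as a combination of $\|I-C\|_F^2$ and its diagonal part, and applying Cauchy–Schwarz to that diagonal. They use the second step only inside the top eigenspace, after proving its optimality. We apply it at the start, to every subspace, and this removes the need to track the competitor's eigenvalues and rotation.

**Remark (Role of the Threshold $\lambda=1$):** The two ranges of $\lambda$ are distinguished only when we name a minimizer. The answer itself changes there: if $\gamma_1>\gamma_d$, Corollary 2 shows that no representation is optimal on both sides of $\lambda=1$.

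## 5 The Ingredients in History

- **Adapted bases.** Choosing orthonormal vectors along a chain of subspaces is a classical device in extremal problems for eigenvalue sums, such as the maximum principle of Fan (1949). See Wielandt (1955) and Tao (2012, Section 1.3). The same dimension count underlies the Courant–Fischer theorem.
- **Constant diagonals.** The existence of an orthonormal basis with constant diagonal, and its inductive proof, are classical (Parker, 1948; Fillmore, 1969). We include the argument.
- **Stability.** For the trace objective, bounds on the subspace error in terms of the excess loss appear in Vu and Lei (2013). Corollary 3 is an analogue for Barlow-Twins.
- **Sufficiency.** Section 2 uses the standard factorization of $T$ into a conditional expectation and its adjoint (Zhai et al., 2024; Luthra et al., 2026). We claim no novelty for it.

## 6 Conclusion

The spectral optimality of whitened Barlow-Twins follows from Cauchy–Schwarz and one change of basis. The resulting bound is exact for every weight, so its equality conditions determine both the optimal subspace and the optimal bases.

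## Appendix A Proofs

### A.1 Optimality of the Top Eigenspace

The operator $(Tf)(x)=\mathbb E[f(x')\mid x]$ is self-adjoint when $(x,x')$ is symmetric. Its eigenvalues are at most $1$, since $\mathbb E[f(x)f(x')]\le\mathbb E[f(x)^2]$. When $T$ is compact, the spectral theorem gives an orthonormal basis of $L_2(\mathbb P(x))$ consisting of eigenfunctions $e$, with eigenvalues $\gamma_e$. Let $e_1,\dots,e_d$ be members with the top eigenvalues $\gamma_1,\dots,\gamma_d$, so that every other member has eigenvalue at most $\gamma_{d+1}$. Write $E=\operatorname{span}(e_1,\dots,e_d)$.

**Theorem 1** (Dai et al., 2026)**.** *Let $(x,x')$ be symmetric, and let $T$ be compact with top eigenvalues $\gamma_1\ge\dots\ge\gamma_d\ge\gamma_{d+1}$. For every $\lambda\ge0$, the minimum of*

$$
L_\lambda(\xi)=\sum_{i}(1-C_{ii})^2+\lambda\sum_{i\ne j}C_{ij}^2,\qquad C_{ij}=\langle\xi_i,T\xi_j\rangle,
$$

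*over orthonormal $\xi_1,\dots,\xi_d$ is attained by a basis of $E$. If $\gamma_d>\gamma_{d+1}$, every minimizer spans $E$.*

*Proof.* Put $A=I-T$, $a_k=1-\gamma_k\ge0$, and $t=\min(\lambda,1)$. The function

$$
F(u)=t\sum_{k=1}^d u_k^2+\frac{1-t}{d}\Big(\sum_{k=1}^d u_k\Big)^2
$$

is strictly increasing in each coordinate on $[0,\infty)^d$. We show that the minimum is $F(a)$.

**Lower bound.** Let $\xi$ be orthonormal with span $S$. For $k=d,d-1,\dots,1$ in turn, pick a unit vector $\eta_k\in S$ orthogonal to the $d-1$ functions $e_1,\dots,e_{k-1},\eta_{k+1},\dots,\eta_d$. Then $\eta$ is an orthonormal basis of $S$, and $b_k=\langle\eta_k,A\eta_k\rangle$ satisfies

$$
b_k-a_k=\sum_{e\notin\{e_1,\dots,e_{k-1}\}}(\gamma_k-\gamma_e)\langle\eta_k,e\rangle^2\ \ge\ 0, \tag{1}
$$

where every term is nonnegative. The matrix $M=I-C=(\langle\xi_i,A\xi_j\rangle)$ is orthogonally similar to $(\langle\eta_i,A\eta_j\rangle)$, so $\operatorname{tr}M=\sum_k b_k$ and $\|M\|_F^2\ge\sum_k b_k^2$. Using $\lambda\ge t$ and then Cauchy–Schwarz,

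$$
L_\lambda(\xi)\ \ge\ t\|M\|_F^2+(1-t)\sum_i M_{ii}^2\ \ge\ t\|M\|_F^2+\frac{1-t}{d}(\operatorname{tr}M)^2\ \ge\ F(b)\ \ge\ F(a). \tag{2}
$$

**Attainment.** For every orthonormal basis of $E$, the third expression in (2) equals $F(a)$. It therefore suffices to make the first two inequalities tight. For $\lambda\ge1$, take $\xi_k=e_k$. For $\lambda<1$, take a basis in which every $M_{ii}$ equals $\bar a=\frac1d\sum_k a_k$. Such a basis exists because the quadratic form $\langle f,(A-\bar aI)f\rangle$ has trace zero on $E$, so it is not definite and vanishes at some unit vector. On the orthogonal complement of that vector in $E$ the trace is again zero, and we repeat.

**Uniqueness.** A minimizer has $F(b)=F(a)$, hence $b=a$. Every term in (1) then vanishes, i.e., $T\eta_k=\gamma_k\eta_k$. If $\gamma_d>\gamma_{d+1}$, all the $\eta_k$ lie in $E$, and so $S=E$. ∎

### A.2 Exact and Approximate Minimizers

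We keep the setting and notation of Appendix A.1. A *top-$d$ eigenspace* is the span of any orthonormal eigenfunctions with eigenvalues $\gamma_1,\dots,\gamma_d$. The next statement includes the description of the optimal bases in Dai et al. (2026), and needs no eigengap.

**Corollary 2.** *A whitened $\xi$ minimizes $L_\lambda$ if and only if it spans a top-$d$ eigenspace and, in addition,*

- *for $\lambda<1$, the diagonal entries of $C$ are all equal;*
- *for $\lambda>1$, the matrix $C$ is diagonal.*

*For $\lambda=1$ there is no additional condition.*

*Proof.* The third expression in (2) equals $F(a)$ on every top-$d$ eigenspace. Conversely, this equality forces $b=a$, and hence $T\eta_k=\gamma_k\eta_k$ for all $k$. The first two inequalities in (2) have slack

$$
(\lambda-t)\sum_{i\ne j}C_{ij}^2\qquad\text{and}\qquad(1-t)\sum_i\Big(C_{ii}-\frac{\operatorname{tr}C}{d}\Big)^2,
$$

and both vanish exactly under the listed conditions. ∎

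**Corollary 3.** *Let $\delta=\gamma_d-\gamma_{d+1}>0$. For every $\lambda\ge0$ and every whitened $\xi$,*

$$
\sum_{i=1}^d\operatorname{dist}(\xi_i,E)^2\ \le\ \frac{\sqrt{d\,\big(L_\lambda(\xi)-\min L_\lambda\big)}}{\delta}.
$$

*Proof.* The left side $s$ is the same for all orthonormal bases of $S$. By (1), $b_k-a_k\ge\delta\operatorname{dist}(\eta_k,E)^2$, so $\sum_k(b_k-a_k)\ge\delta s$. The quadratic form $F$ has nonnegative coefficients, and the vectors $a$ and $b-a$ are nonnegative, so $F(b)\ge F(a)+F(b-a)$. By (2) and Cauchy–Schwarz,

$$
L_\lambda(\xi)-F(a)\ \ge\ F(b-a)\ \ge\ \frac1d\Big(\sum_k(b_k-a_k)\Big)^2\ \ge\ \frac{\delta^2s^2}{d}.
$$

Since $F(a)=\min L_\lambda$, the claim follows. ∎
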